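# A Short Proof of Exactness for a Nonlinear Network Flow Interdiction Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the method of Schmidt and Thürauf for interdiction problems with nonlinear potential-based flows and give a short, self-contained proof that it is exact. The assumptions are theirs: the zero load is strictly feasible, the potential function is positively homogeneous, and every interdicted network is weakly connected. The original proof passes through two auxiliary bilevel problems and optimality conditions for a nonconvex follower. We show that it suffices to exhibit one feasible point of the upper-bounding problem for each interdiction, and we obtain this point by scaling. Uniqueness of flows is not needed. Once uniqueness is added, the same scaling lemma yields the optimality conditions and the equivalence of the reformulations. We also show that the method remains exact without homogeneity if the first of its two single-level models is used.

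*2020 Mathematics Subject Classification.* 90C26, 90C35.

*Key words and phrases.* Network Interdiction, Bilevel Optimization, Potential-Based Flows.

## 1. Introduction

Network interdiction problems are max-min games in which a leader damages a network before a follower operates what is left of it; see [13] for a survey. In this paper, the leader removes arcs, and the follower sheds as little load as possible so that the remaining load can be transported. Transport is described by potential-based flows, which model gas, water, and lossless DC power networks [5, 9].

For DC power networks, the follower solves a linear problem, and this case has been studied at least since [10]. Gas networks lead to a nonconvex follower, which is treated by convex relaxations in [1]. Schmidt and Thürauf [12] give an algorithm for the unrelaxed model. Their main result, Theorem 14, states that it terminates with an $\varepsilon$-optimal interdiction if the zero load is strictly feasible, the potential function is positively homogeneous, and no interdiction disconnects the network.

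Their proof, the only one we know of, rests on a chain of equivalent problems. The follower is first restricted to uniform load reductions. Uniqueness of flows is used to move the physics to the upper level (Theorem 7). Optimality conditions for the new follower (Theorem 8) give a single-level model (Theorem 9), which is then transformed into the models used by the algorithm (Lemmas 12 and 13).

We show that exactness does not depend on this chain. The single-level model *maximizes* the load shed over operating points that the follower could use. It therefore gives an upper bound as soon as it contains *one* such point for every interdiction, whether or not that point is optimal for any follower. To find the point, we take a flow for the full load and scale it down until it fits the bounds. The scaling factor is explicit, and its formula also gives Theorems 7–9 of [12] in a few lines.

The algorithm, its models, the notion of tightness, and the idea of rescaling the incumbent load are due to [12]. The basic facts on potential-based flows are classical [2, 3, 8], and their scaling property is recorded in [5]. Expressing potential bounds through pairwise potential differences is known from [4, 7, 14]. Feasible loads along rays and star-shapedness are studied in [4, 6, 11]. Our contribution is the reduction of exactness to a feasibility statement and the shorter proofs that result. Everything we use is proved below.

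Section 2 contains the model and the basic facts. We prove the feasibility statement in Section 3 and the main theorem in Section 4. Section 5 derives the remaining theorems of [12] and removes the homogeneity assumption for the first model. We conclude in Section 6.

## 2. Problem Statement and Basic Facts

Let $G=(V,A)$ be a finite directed graph with disjoint sets $V_+$ of entries and $V_-$ of exits. We are given constants $\Lambda_a>0$, finite bounds $q^\pm\in\mathbb R^A$ and $\pi^\pm\in\mathbb R^V$, and a continuous, strictly increasing, odd potential function $\varphi\colon\mathbb R\to\mathbb R$. The leader chooses $x$ from a nonempty set $X\subseteq\{0,1\}^A$. The graph $G(x)$ keeps the arcs with $x_a=0$. Unless stated otherwise, we make the three assumptions of [12].

**Assumption 1.** *We have $\underline\pi:=\max_u\pi_u^-<\min_u\pi_u^+=:\bar\pi$, and $q_a^-<0<q_a^+$ for all $a\in A$.*

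**Assumption 2.** *There is $r>0$ with $\varphi(ts)=t^r\varphi(s)$ for all $t\ge0$ and $s\in\mathbb R$.*

**Assumption 3.** *For every $x\in X$, the graph $G(x)$ is weakly connected.*

A load $d\in\mathbb R^V_{\ge0}$ is *balanced* if $\sum_{u\in V_+}d_u$ equals $D(d):=\sum_{u\in V_-}d_u$. Let $b_v(d)$ be $d_v$ at entries, $-d_v$ at exits, and $0$ elsewhere. We call $(q,\pi)\in\mathbb R^A\times\mathbb R^V$ a *state for $(x,d)$* if

$$\sum_{a\in\delta^{\rm out}(v)}q_a-\sum_{a\in\delta^{\rm in}(v)}q_a=b_v(d),\qquad v\in V,\tag{1a}$$

$$\pi_u-\pi_v=\Lambda_a\varphi(q_a)\ \text{ if }x_a=0,\qquad q_a=0\ \text{ if }x_a=1,\qquad a=(u,v)\in A.\tag{1b}$$

Summing (1a) shows that only balanced loads have states. By Assumption 2, if $(q,\pi)$ is a state for $(x,d)$, then

$$(tq,\ t^r\pi+\tau\mathbf 1)\ \text{ is a state for }(x,td)\qquad\text{for all }t\ge0,\ \tau\in\mathbb R.\tag{2}$$

A state is *admissible* if $q^-\le q\le q^+$ and $\pi^-\le\pi\le\pi^+$. An admissible state is *tight* if $q_a\in\{q_a^-,q_a^+\}$ for some arc $a$, or if $\pi_u=\pi_u^+$ and $\pi_v=\pi_v^-$ for some nodes $u,v$.

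Fix a balanced load $\ell$. The follower chooses shed fractions $\lambda$ from the box $L=\prod_{u\in V}[\lambda_u^-,1]$, where $\lambda_u^-\le0$ at entries and $\lambda_u^-=0$ elsewhere. With $\circ$ denoting the componentwise product, the follower's problem is

$$F(x):=\min\Big\{\sum_{u\in V_-}\lambda_u\ell_u:\ \lambda\in L,\ (q,\pi)\text{ is an admissible state for }(x,(1-\lambda)\circ\ell)\Big\}.\tag{3}$$

The feasible set is compact and contains $(\mathbf 1,0,\underline\pi\mathbf 1)$, so the minimum exists. It is nonnegative. The interdiction problem is to compute $\mathrm{OPT}:=\max_{x\in X}F(x)$. This is the problem [12, (3)–(4)], whose big-$M$ constraints express (1b) for points within the bounds.

**Lemma 1.** *Let $x\in X$ and let $d$ be balanced.*

*(a) There is a state for $(x,d)$.*

*(b) Every such state satisfies $|q_a|\le D(d)$ for all arcs $a$ and $|\pi_u-\pi_v|\le M(d):=\sum_{a\in A}\Lambda_a\varphi(D(d))$ for all nodes $u,v$.*

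*Proof.* (a) Routing $d$ along a spanning tree shows that (1a) has a solution supported on $G(x)$. On the affine space of these solutions, the continuously differentiable, coercive function $\sum_a\Lambda_a\int_0^{q_a}\varphi(s)\,ds$ attains a minimum. The Lagrange multipliers $\pi$ of the linear constraints (1a) satisfy (1b).

(b) By (1b), flow runs from higher to lower potential. Let $q_a\ne0$, and let $S$ consist of the nodes whose potential is at least that of the higher end of $a$. Then $a$ carries flow out of $S$, and no arc carries flow into $S$. Hence $|q_a|\le\sum_{v\in S}b_v(d)\le D(d)$. Summing (1b) along a path from $u$ to $v$ in $G(x)$ gives the second bound. □

## 3. A Scaling Approach to Valid Upper Bounds

For $Y\subseteq X$ and a balanced load $d$, the upper-bounding problem $R(Y,d)$ reads

$$\begin{aligned}\max_{x,t,q,\pi}\quad&(1-t)D(d)\\ \text{s.t.}\quad&x\in Y,\quad t\in[0,1],\\&(q,\pi)\text{ is an admissible state for }(x,td),\\&t=1\ \text{ or }\ (q,\pi)\text{ is tight}.\end{aligned}\tag{4}$$

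Its feasible set is compact, so it is either infeasible or solvable. In Sections 3.1 and 3.2, we check that the models of [12] are mixed-integer encodings of (4). First, we construct feasible points.

**Lemma 2.** *Let $(q,\pi)$ be a state for $(x,d)$, let $t\in[0,1]$, and set*

$$t^*:=\min\Big\{1,\ \min_{q_a>0}\frac{q_a^+}{q_a},\ \min_{q_a<0}\frac{q_a^-}{q_a},\ \min_{\pi_u>\pi_v}\Big(\frac{\pi_u^+-\pi_v^-}{\pi_u-\pi_v}\Big)^{1/r}\Big\}\in(0,1].\tag{5}$$

*(a) The state $(tq,t^r\pi+\tau\mathbf 1)$ is admissible for some $\tau$ if and only if $t\le t^*$.*

*(b) If this state is admissible, then $t=t^*$ holds if and only if $t=1$ or the state is tight.*

*Proof.* A shift $p+\tau\mathbf 1$ of a vector $p\in\mathbb R^V$ satisfies the potential bounds exactly if $\max_v(\pi_v^--p_v)\le\tau\le\min_u(\pi_u^+-p_u)$. Such a $\tau$ exists if and only if $p_u-p_v\le\pi_u^+-\pi_v^-$ for all $u,v$. The slack of this inequality is $(\pi_u^+-p_u-\tau)+(p_v+\tau-\pi_v^-)$. For a shift within the bounds, it thus vanishes exactly if $u$ is at its upper bound and $v$ is at its lower bound.

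Taking $p=t^r\pi$, we see that an admissible shift exists if and only if

$$t\le1,\qquad tq_a\le q_a^+,\qquad -tq_a\le-q_a^-,\qquad t^r(\pi_u-\pi_v)\le\pi_u^+-\pi_v^-\tag{6}$$

for all $a,u,v$. Moreover, "$t=1$ or tight" means that one of these inequalities is an equality. Each of them has the form $ct^k\le c'$ with $k>0$ and, by Assumption 1, $c'>0$. Hence they all hold exactly for $t\le t^*$, and in this range one of them is an equality exactly for $t=t^*$. □

**Corollary 3.** *For every $x\in X$ and every balanced load $d$, the problem $R(\{x\},d)$ is feasible.*

*Proof.* Take a state from Lemma 1(a) and apply Lemma 2 with $t=t^*$. □

### 3.1. The First Mixed-Integer Model

Model (R1) of [12] uses the variable $\lambda=1-t$ and differs from (4) in two respects. First, it writes (1b) as

$$|\pi_u-\pi_v-\Lambda_a\varphi(q_a)|\le x_aM(d),\qquad|q_a|\le(1-x_a)D(d),\qquad a=(u,v)\in A.\tag{7}$$

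These constraints imply (1b). Conversely, every state for $(x,td)$ with $t\le1$ satisfies them by Lemma 1(b). Larger constants work equally well, as do the constants $\pi_u^--\pi_v^+$ and $\pi_u^+-\pi_v^-$ used in (3).

Second, let $\sigma_1,\dots,\sigma_4\ge0$ be the smallest slacks of the upper potential, lower potential, upper flow, and lower flow bounds. The last line of (4) is written as

$$\sigma_i\le C_iy_i,\quad y_i\in\{0,1\},\quad i=1,\dots,4,\qquad(y_1+y_2)\,y_3\,y_4\,\lambda=0,$$

where $C_i$ is the largest width of the corresponding bound intervals. The choice $y_i=1$ is always allowed, and $y_i=0$ is allowed exactly if $\sigma_i=0$. Thus, the product can vanish exactly if $t=1$ or the state is tight.

### 3.2. The Models in Unscaled Variables

Models (19) and (R2) of [12] use $(q/t,\pi/t^r)$, which is a state for $(x,d)$, in place of $(q,\pi)$. Model (R2) also substitutes $\lambda^*=1/t$, rescales the slacks and constants accordingly, and imposes $\lambda^*\le1/t_0$. Here, with $c/0=\infty$,

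$$t_0:=\min\Big\{1,\ \frac{\min_a\min\{q_a^+,-q_a^-\}}{D(d)},\ \Big(\frac{\bar\pi-\underline\pi}{M(d)}\Big)^{1/r}\Big\}>0.$$

No point of (4) is lost in this way. Indeed, if $t<1$, the state is tight. Lemma 1(b) then gives $\min\{q_a^+,-q_a^-\}\le tD(d)$ for some $a$, or $\bar\pi-\underline\pi\le M(td)=t^rM(d)$. In either case, $t\ge t_0$. The unscaled state satisfies (7), again by Lemma 1(b). Conversely, (2) maps the points of both models to points of (4).

The objective $\lambda^*D(d)$ of (R2) has the same maximizers as $(1-t)D(d)$. We always report its value as the load shed $(1-1/\lambda^*)D(d)$.

## 4. Exactness of the Interdiction Method

We now state the algorithm of [12]. The set $Y$ contains the interdictions that have not been removed by no-good cuts. The *gap* is $(\mathrm{UB}-\mathrm{LB})/\mathrm{LB}$ if $\mathrm{LB}>0$ and $\mathrm{UB}-\mathrm{LB}$ otherwise. In [12], the initial incumbent is $x^*=0$, which presupposes $0\in X$; any element of $X$ will do.

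**Algorithm 1** (Schmidt and Thürauf). *Input:* a balanced load $\ell$ and a tolerance $\varepsilon\ge0$.

1. Set $\mathrm{LB}\leftarrow0$, $\mathrm{UB}\leftarrow\infty$, $\ell^*\leftarrow\ell$, $Y\leftarrow X$, and choose $x^*\in X$.
2. If the gap is less than $\varepsilon$, return $x^*$.
3. If $R(Y,\ell^*)$ is infeasible, set $\mathrm{UB}\leftarrow\mathrm{LB}$ and return $x^*$.
4. Solve $R(Y,\ell^*)$ using (R1) or (R2). Let $x$ be the interdiction and $\beta$ the optimal value.
5. Set $\mathrm{UB}\leftarrow\min\{\mathrm{UB},\mathrm{LB}+\beta\}$.
6. Compute an optimal solution $(\lambda,q,\pi)$ of (3) for $x$.
7. If $F(x)>\mathrm{LB}$, set $\mathrm{LB}\leftarrow F(x)$, $\ell^*\leftarrow(1-\lambda)\circ\ell$, and $x^*\leftarrow x$.
8. Remove $x$ from $Y$ and go to Line 2.

The following is Theorem 14 of [12].

**Theorem 4.** *Under Assumptions 1–3, Algorithm 1 stops after at most $|X|+1$ iterations. At termination,*

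$$\mathrm{LB}\le F(x^*)\le\mathrm{OPT}\le\mathrm{UB}.\tag{8}$$

*If $\mathrm{LB}>0$, then $0\le(\mathrm{OPT}-F(x^*))/\mathrm{OPT}\le\varepsilon$. If $\mathrm{LB}=0$, then $0\le\mathrm{OPT}-F(x^*)\le\varepsilon$. If $\mathrm{UB}\le\mathrm{LB}$, then $x^*$ together with an optimal solution of (3) solves the interdiction problem.*

*Proof.* Each completed iteration removes an element of $Y$, and $R(\emptyset,\ell^*)$ is infeasible. This proves termination. By Lines 1, 7, and 8, the following hold whenever Line 2 is reached:

- $\mathrm{LB}\le F(x^*)$, and $F(x)\le\mathrm{LB}$ for all $x\in X\setminus Y$.
- $\ell^*=(1-\mu)\circ\ell$ is balanced, with $\mu\in L$ and $D(\ell)-D(\ell^*)=\mathrm{LB}$.

Consider any $x\in X$ with $F(x)>\mathrm{LB}$. Then $x\in Y$, so Corollary 3 provides a feasible point $(x,t,q,\pi)$ of $R(Y,\ell^*)$. The vector $\lambda=t\mu+(1-t)\mathbf 1$ lies in the box $L$ and satisfies $(1-\lambda)\circ\ell=t\ell^*$. Hence $(\lambda,q,\pi)$ is feasible for (3), and

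$$F(x)\le D(\ell)-tD(\ell^*)=\mathrm{LB}+(1-t)D(\ell^*)\le\mathrm{LB}+\beta.\tag{9}$$

If $R(Y,\ell^*)$ is infeasible, there is thus no such $x$, and $\mathrm{OPT}\le\mathrm{LB}$. Otherwise, (9) and $\beta\ge0$ give $\mathrm{OPT}\le\mathrm{LB}+\beta$. Every value assigned to $\mathrm{UB}$ is therefore at least $\mathrm{OPT}$, which proves (8). The remaining claims follow from (8) because the final gap is at most $\varepsilon$. □

**Remark 5.** The proof also covers the two variants in [12, Remarks 10 and 15]. The first deletes the alternative "$t=1$" from (4). This is harmless because the point used in (9) has $t<1$, as $F(x)>\mathrm{LB}$. The second takes any feasible point in Line 4 in some iterations and then skips Line 5. This affects neither the invariants nor termination.

## 5. What Uniqueness Adds

So far, we have not used that a load determines its flow. This classical fact identifies the value of the upper bound.

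**Lemma 6.** *Let $x\in X$. Any two states $(q,\pi)$ and $(q',\pi')$ for $(x,d)$ satisfy $q=q'$, and $\pi-\pi'$ is constant.*

*Proof.* By (1b) and (1a),

$$\sum_{a\in A}\Lambda_a\big(\varphi(q_a)-\varphi(q_a')\big)(q_a-q_a')=\sum_{v\in V}(\pi_v-\pi_v')\big(b_v(d)-b_v(d)\big)=0.$$

Since $\varphi$ is strictly increasing, $q=q'$. Now (1b) and Assumption 3 show that $\pi-\pi'$ is constant. □

The two auxiliary bilevel problems of [12] are as follows. The first, [12, (11)], is

$$\max_{x\in X}\ \min\{(1-t)D(d):\ t\in[0,1],\ (x,td)\text{ has an admissible state}\}.\tag{10}$$

In the second, [12, (12)], the leader chooses $x\in X$ and a state $(q,\pi)$ for $(x,d)$, encoded by (7). The leader maximizes the optimal value of the follower's problem

$$\min\{(1-t)D(d):\ t\in[0,1],\ \tau\in\mathbb R,\ (tq,t^r\pi+\tau\mathbf 1)\text{ is admissible}\}.\tag{11}$$

We take $D(d)>0$, as is implicit in [12], since otherwise all objectives vanish. Part (a) below is Theorem 8 of [12]. In view of Sections 3.1 and 3.2, part (b) contains its Theorems 7 and 9.

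**Theorem 7.** *Let Assumptions 1–3 hold, and let $d$ be balanced with $D(d)>0$.*

*(a) A feasible point $(t,\tau)$ of (11) is optimal if and only if $t=1$ or $(tq,t^r\pi+\tau\mathbf 1)$ is tight.*

*(b) For fixed $d$, the number (5) depends only on $x$; call it $t^*(x)$. Both bilevel problems and $R(X,d)$ have the optimal value $\max_{x\in X}(1-t^*(x))D(d)$. In all three, the optimal interdictions are the minimizers of $t^*(x)$.*

*Proof.* By Lemma 2(a), a feasible point of (11) is optimal exactly if $t=t^*$. Lemma 2(b) then gives (a).

For (b), fix $x$ and a state $(q,\pi)$ for $(x,d)$. By Lemma 6, $t^*$ does not depend on this choice, and the states in (2) are all the states for $(x,td)$. By Lemma 2(a), both followers thus choose $t=t^*(x)$. By Corollary 3 and Lemma 2(b), $R(\{x\},d)$ has feasible points, and all of them have $t=t^*(x)$. The three problems therefore assign the same value to each $x$. □

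Since Theorem 4 only needs a feasible point, continuity can take the place of homogeneity.

**Corollary 8.** *If Algorithm 1 uses Model (R1), then Theorem 4 holds under Assumptions 1 and 3 alone.*

*Proof.* Lemmas 1 and 6 and Section 3.1 do not use Assumption 2, so it suffices to reprove Corollary 3. Fix a node $w$. For $t\in[0,1]$, let $(q(t),\pi(t))$ be the unique state for $(x,td)$ with $\pi_w(t)=0$. The graph of this map is closed by (1a)–(1b) and bounded by Lemma 1(b), so the map is continuous. It vanishes at $t=0$. Hence there is a largest $t\in[0,1]$ with

$$q^-\le q(t)\le q^+,\qquad\pi_u(t)-\pi_v(t)\le\pi_u^+-\pi_v^-\quad\text{for all }u,v.$$

If $t<1$, continuity forces one of these inequalities to be an equality. By the first paragraph of the proof of Lemma 2, a shift of $\pi(t)$ gives an admissible state, which is tight if $t<1$. □

## 6. Conclusion

Under Assumptions 1–3, the method of Schmidt and Thürauf is exact because every interdiction contributes a feasible point to the upper-bounding problem. One scaling lemma supplies this point and, together with uniqueness, also gives their optimality conditions and reformulations. With Model (R1), homogeneity can be dropped. Connectivity is still needed in our argument, since a balanced load may have no state in a disconnected network.
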